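\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{\textbf{Online Integer Programming with Batching:\\ The Optimal Horizon-Free Competitive Ratio}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online packing integer programs in which $n$ orders arrive in $K$ batches and an order may wait until its batch closes. Xu, Glynn and Ye proved an $O(\log K)$ regret bound, uniform in $n$, for a fixed number of resources, large capacities and a smooth nondegenerate distribution. We show that the competitive ratio obeys a logarithmic law in $K$ without any of these conditions. Let the orders be i.i.d.\ from an unknown distribution, with nonzero rewards in $[1,\rho]$. Over all horizons, numbers of resources and capacities, the optimal ratio against the integer optimum is, up to absolute constants, the smaller of $K$ and the logarithmic mean of $1+\log K$ and $1+\log\rho$. It is $\Theta(\log K/\log\log K)$ for unit rewards and $\Theta(\log K)$ when $\rho=K^{\Theta(1)}$. The upper bound holds for every downward-closed constraint and delays only the first batch. It follows from a dichotomy valid on every instance: either one batch already contains the required share of the optimum, or a policy with no delay collects it.
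\end{abstract}

\section{Introduction}
A firm that accepts or rejects orders for limited resources is solving a packing integer program. When the orders arrive over time, it must solve the program online. The theory of Online Linear Programming (OLP) handles this problem well when each order is small relative to the capacities, because the linear relaxation is then accurate and its dual prices guide the decisions. Many allocation problems are not of this kind. If an order requests a bundle of rooms, time slots or network links, there can be a very large number of resources with one unit each.

Letting customers wait makes the problem easier. \citet{XGY} quantify the benefit in OLP. They split the $n$ orders into $K$ batches of size $B=n/K$ and allow each decision to be postponed within its batch. The regret, which is of order $\log n$ without delay, becomes $O(\log K)$ uniformly in $n$. The scale of the business thus drops out, and only the fraction of the horizon that a customer will wait matters. Their proof rests on the convergence of dual prices. It needs capacities proportional to $n$, a bounded reward density, positive dual prices and a positive definite Hessian, and its constant depends on the distribution.

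In this paper, we ask whether this phenomenon belongs to smooth linear programs or to batching itself. We allow any number of resources, any capacities and any distribution of resource consumption. In this generality the regret cannot be bounded in terms of $K$ (Remark~\ref{rem:regret}), so we use the competitive ratio, which is the expected offline optimum divided by the expected reward of the policy. Solving one batch and rejecting everything else has ratio at most $K$. To our knowledge, every better guarantee for this general problem deteriorates with the number of orders or of resources. We address two questions: (1) What is the best ratio that can be guaranteed with $K$ batches, regardless of the size of the problem? (2) Which orders must be delayed to attain it?

\subsection{Main Contributions}
We answer the first question up to absolute constants. Suppose the nonzero rewards lie in $[1,\rho]$, and define
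\begin{equation}\label{eq:Lambda}
\kappa=1+\log K,\qquad \lambda=1+\log\rho,\qquad
\Lambda=\Lambda(K,\rho)=\frac{\max\{\kappa,\lambda\}}{1+|\log(\kappa/\lambda)|}.
\end{equation}
Within a factor of two, $\Lambda$ is the logarithmic mean $(\kappa-\lambda)/(\log\kappa-\log\lambda)$. For i.i.d.\ orders, we prove that the optimal competitive ratio is
\[
\Theta\big(\min\{K,\Lambda(K,\rho)\}\big)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The main regimes are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Reward range & Order of the optimal ratio\\
\midrule
$\rho=O(1)$ & $\log K/\log\log K$\\
$\rho=K^{\Theta(1)}$ & $\log K$\\
$\log\rho\ge(\log K)^2$ & $\min\{K,\ \log\rho/\log\log\rho\}$\\
\bottomrule
\end{tabular}
\end{center}
The algorithm does not know the distribution, and it tests feasibility only on orders that have arrived. The lower bound holds even when the distribution is known and every order may be delayed within a sliding window of $B$ arrivals. Our algorithm delays only the first batch, which answers the second question. In the random permutation model, the same bound holds when $\rho\ge K^{\Omega(1)}$. For smaller $\rho$, our bounds in that model differ by a factor $O(\log\log K)$.

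The upper bound comes from an inequality that holds instance by instance (Theorem~\ref{thm:main}). Let $\phi(j)$ be the expected offline optimum of $j$ orders. We construct a policy that delays no order and earns at least
\[
c\,\frac{\phi(n)}{\Lambda(K,\rho)}-42\,\phi(n/K),
\]
where $c>0$ is an absolute constant. This has a consequence for the classical problem without batching. With a bounded reward range, an instance can be hard online only if a tiny sample of its orders already contains a disproportionately valuable solution. If $\phi$ grows like any fixed power of the market size, then a constant ratio is attainable without delay, under arbitrary constraints (Corollary~\ref{cor:nodelay}).

The main obstacle is overfitting. A policy trained on a sample has up to $n$ choices for each order it accepts, and a union bound over these choices costs $\log n$ per order. We restrict the policy to sets of orders that would all be selected if they were added together to a small reference sample. We show that such sets have description length of order $\log(K\lambda)$ per order, whatever the value of $n$. We also show that the restriction costs only a constant multiple of the value of one batch, summed over all reward scales. The policy runs in exponential time. Since the offline problem contains maximum independent set, our results concern information and not computation.

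\subsection{Related works}
\citet{AWY} obtain near-optimal ratios for OLP with large capacities, and \citet{MR} remove the dependence on $n$ from the capacity requirement. \citet{KRTV} give bounds in terms of capacity and column sparsity. With no capacity assumption, \citet{NR} show that the optimal ratio for $m$ resources in random order is $\Theta(m)$. Logarithmic regret under nondegeneracy is studied by \citet{LY} and \citet{Bray}.

Our batching model is that of \citet{XGY}, who also observe that in their setting it suffices to delay the first and last batches. \citet{XMX} show that regret decays exponentially in the delay for finitely supported distributions. \citet{LS} and \citet{FN} obtain competitive ratios depending on the number of batches for matching problems.

The closest work in technique concerns online selection under downward-closed constraints, without batching. \citet{BIK} prove an $\Omega(\log n/\log\log n)$ lower bound. \citet{Rub} obtains the ratio $O(\log n)$ for binary rewards, \citet{RS} obtain $O(\log n)$ in random order for general rewards, and \citet{Zhang} proves tight bounds for prophet and secretary versions. In our model, the absence of batching corresponds to $K=n$, and we do not claim the order $\log n$ in that case as new. One cannot pass from $n$ to $K$ by viewing a batch as a single order, because a batch offers $2^B$ choices. Indeed, the $O(\log n)$ bound holds for arbitrary rewards, whereas Theorem~\ref{thm:lower} shows that the horizon-free ratio for arbitrary rewards is $\Theta(K)$.

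We use several earlier ideas. Replacing a sampled solution by a real one, and analyzing the replacement by revealing the sample backwards, comes from \citet{Rub}. Deciding large rewards first is the principle behind both the algorithm and the hard instances of \citet{RS}. The groups in our lower bound come from \citet{BIK}. Penalizing description length is classical \citep{BC}. The double counting in Lemma~\ref{lem:count} follows the sampling lemmas of \citet{CS} and \citet{GW}, and is related to the fragments of \citet{PP}. The telescoping in Lemma~\ref{lem:loss} was suggested by the interpolation method of \citet{vH}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:results} states the algorithms and the bounds, and Section~\ref{sec:proofs} contains the main proofs. Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
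The offline problem is
\begin{equation}\label{eq:IP}
R_n^*=\max\Big\{\sum_{j=1}^n r_jx_j:\ \sum_{j=1}^n a_jx_j\le b,\ x\in\{0,1\}^n\Big\},
\end{equation}
where $b\in\mathbb{R}^m_+$ is the capacity vector and order $j$ has reward $r_j\ge0$ and consumption $a_j\in\mathbb{R}^m_+$. A set of orders is \emph{feasible} if its total consumption is at most $b$. Our upper bounds use only that the empty set is feasible, that subsets of feasible sets are feasible, and that feasibility can be tested on arrived orders.

The decision maker knows $n$ and $b$, and learns $(r_j,a_j)$ when order $j$ arrives. Decisions are irrevocable and the accepted set must be feasible. Policies may be randomized. If a policy $\pi$ earns $R_n(\pi)$, its \emph{competitive ratio} on the instance is $\E R_n^*/\E R_n(\pi)$. Logarithms are natural unless a base is shown.

\begin{assumption}\label{as:range}
All rewards lie in $\{0\}\cup[1,\rho]$, and $\rho$ is known.
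\end{assumption}

\begin{assumption}\label{as:input}
One of the following holds.\\
(a) The pairs $(r_j,a_j)$ are i.i.d.\ from an unknown distribution.\\
(b) The orders are a uniformly random permutation of an unknown fixed list.
\end{assumption}

An instance of type (a) is a mixture of instances of type (b). Hence upper bounds on the ratio pass from (b) to (a), and lower bounds pass from (a) to (b). Let $\phi(j)$ be the expected optimal value of the first $j$ orders with the full capacity $b$, so that $\phi(n)=\E R_n^*$. Under (a), $\phi(j)$ is also defined for $j>n$.

\begin{lem}\label{lem:phi}
If $1\le i\le j$, then $\frac ij\,\phi(j)\le\phi(i)\le\phi(j)$.
\end{lem}
\begin{proof}
The second inequality is immediate. For the first, restrict an optimal solution for $j$ orders to a uniformly random subset of $i$ of them. The restriction is feasible and keeps each order with probability $i/j$.
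\end{proof}

\section{Online Integer Programming with Batching}\label{sec:results}
Let $n=KB$. Batch $k$ consists of orders $(k-1)B+1,\dots,kB$, and a \emph{batching policy} decides each of them before order $kB+1$ arrives. More generally, a policy has \emph{patience $B$} if it decides every order $j$ before order $j+B$ arrives. Every batching policy has patience $B$.

Let $\pi_0$ be the policy that solves (\ref{eq:IP}) on the first batch and rejects all later orders. It earns $\phi(B)\ge\phi(n)/K$.

\subsection{Competitive Ratio Lower Bound}
\begin{thm}\label{thm:lower}
Fix an integer $K\ge1$ and $\rho\ge1$. For every sufficiently large $B$, there is an instance satisfying Assumptions~\ref{as:range} and~\ref{as:input}(a), with unit capacities and $a_j\in\{0,1\}^m$, on which every policy with patience $B$ has competitive ratio at least
\[
\frac1{160}\min\{K,\Lambda(K,\rho)\}.
\]
This holds even if the policy knows the distribution.
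\end{thm}

The proof is in Section~\ref{sec:lowerproof}. Letting $\rho\to\infty$ shows that $\pi_0$ is optimal up to a constant when rewards are unrestricted. The same is true when the batches have different distributions.

\begin{remark}
Suppose batch $k$ contains one unit-reward order for each string in $[K]^{K-k}$, padded with zero-reward orders. Each order prepends an independent uniform symbol to its string. Two orders are compatible if one string is a proper suffix of the other, and feasible sets are the pairwise compatible ones. Working backwards gives an offline solution of size $K$. After a batching policy first accepts an order, each later batch contains a compatible order with probability $1/K$. The ratio is therefore at least $K/2$.
\end{remark}

\subsection{Algorithms}
\subsubsection{A Policy without Delay}
The policy has two parameters, an integer $\nu\ge1$ and a power of two $\beta\ge2$. Set
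\begin{equation}\label{eq:params}
\begin{gathered}
M=1+\lfloor\log_2\rho\rfloor,\qquad D=\lceil M/\log_2\beta\rceil,\qquad \theta=1+\log\nu,\\
h=\log(8e\nu KM),\qquad \epsilon=\frac{\theta}{8\nu D+16\beta h}.
\end{gathered}
\end{equation}
Since $h\ge\theta$, we have $\epsilon\le1/32$.

\paragraph{Classes and tiers.}
Orders with zero reward are rejected and omitted from all sets below. Let $w_j$ be $r_j$ rounded down to a power of two. Order $j$ has \emph{class} $i\in\{0,\dots,M-1\}$ if $w_j=2^i$, and \emph{tier} $s\in\{0,\dots,D-1\}$ if $\beta^s\le w_j<\beta^{s+1}$. For a set $P$, let $w(P)=\sum_{j\in P}w_j$, and let $P_i$, $P_{>i}$ and $P_{\ge i}$ be its parts in the indicated classes. We write $P+j$ and $P-j$ for adding and removing an order.

Let $v(P)$ be the largest weight of a feasible subset of $P$, and let $X^*(P)$ attain it. To break ties, we give each order an independent uniform tag and prefer the largest sum of tags. Almost surely,
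\begin{equation}\label{eq:consistent}
X^*(P)\subseteq P'\subseteq P\quad\Longrightarrow\quad X^*(P')=X^*(P).
\end{equation}

\paragraph{Samples and windows.}
Draw $\nu n$ independent uniform points in $[0,\nu]$ and give the $j$th smallest to order $j$ as its \emph{stamp}. Starting from the left, cut $[0,\nu]$ into
\begin{itemize}
\item three intervals of lengths $1/(8K)$, $1/8$ and $1/8$, whose orders form the \emph{reference sample} $W$, the \emph{auxiliary sample} $G'$ and the \emph{training sample} $G$;
\item $D$ windows of length $1/(8D)$, assigned to tiers $D-1,\dots,0$ in this order;
\item one remaining interval.
\end{itemize}
An order is \emph{active} if its stamp lies in the window of its own tier. The \emph{phase} of an order is the relative position, in $[0,1]$, of its stamp within its interval. Write $j\prec j'$ if $j$ has the higher tier, or the same tier and the smaller phase. Active orders arrive in the order $\prec$.

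\paragraph{Certificates.}
A set $H$ disjoint from $W$ is \emph{winning} if $H\subseteq X^*(W\cup H)$. For a set $P$ disjoint from $W\cup G'$, a \emph{certificate} of $P_i$ is a winning set of the form $P_i\cup P'$ with $P'\subseteq G'_{>i}$. Let $c_i(P_i)$ be the smallest size of a certificate, or $+\infty$ if there is none, and put
\[
c(P)=\sum_{i=0}^{M-1}2^i\,c_i(P_i).
\]
The empty set is winning, so $c(\emptyset)=0$. The quantity $c(P)$ acts as a weighted description length.

\paragraph{Value function.}
For a \emph{plan} $A$, set $V(A,\emptyset)=-c(A)/8$ if $A$ is feasible, and $V(A,\emptyset)=-\infty$ otherwise. For a nonempty $L\subseteq G$ whose $\prec$-first order is $j$, set
\begin{equation}\label{eq:DP}
\begin{aligned}
V(A,L)={}&(1-\epsilon)\max\{V(A,L-j),\ V(A+j,L-j)\}\\
&+\epsilon\max\{V(A,L-j),\ w_j+V(A+j,L-j)\}.
\end{aligned}
\end{equation}
This is the value of a rehearsal on the training orders $L$. Each of them offers its reward with probability $\epsilon$, and it may be added to the plan whether or not it does. Note that $V(A,L)$ is finite exactly when $V(A\cup P,\emptyset)$ is finite for some $P\subseteq L$.

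\begin{algorithm}[H]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\State Reject every inactive order on arrival. Record $W$, $G'$ and $G$.
\State Set $A=\emptyset$ and $L=G$.
\For{each active order $j$, on arrival}
  \While{$L$ contains an order that precedes $j$ under $\prec$}
    \State Remove the $\prec$-first order $j'$ from $L$.
    \State If $V(A+j',L)>V(A,L)$, add $j'$ to $A$ as a placeholder.
  \EndWhile
  \State If $w_j+V(A+j,L)>V(A,L)$, accept $j$ and add it to $A$. Otherwise reject $j$.
\EndFor
\State Apply lines 5--6 until $L$ is empty.
\end{algorithmic}
\end{algorithm}

Placeholders are training orders that have already been rejected. They earn nothing, but they may be needed to complete a certificate. Denote Algorithm~\ref{alg:main} by $\pi_1$.

\begin{thm}\label{thm:main}
Let $1\le B\le n$ and $K\ge n/B$. Suppose Assumption~\ref{as:range} holds, together with either Assumption~\ref{as:input}(a), or Assumption~\ref{as:input}(b) and $\nu=1$. Then $\pi_1$ is feasible, delays no order, and satisfies
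\[
\E R_n(\pi_1)\ge\frac{\epsilon}{64}\,\phi(n)-42\,\phi(B).
\]
\end{thm}
The proof is in Section~\ref{sec:mainproof}.

\subsubsection{Delaying Only the First Batch}
The term subtracted in Theorem~\ref{thm:main} is a constant multiple of the reward of $\pi_0$. Let $\pi_2$ run $\pi_0$ or $\pi_1$ with probability $1/2$ each. The parameter choices are given in the appendix.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:range}, the parameters $\nu$ and $\beta$ can be chosen from $K$, $\rho$ and the input model so that the competitive ratio of $\pi_2$ is at most
\[
\begin{array}{ll}
C\min\{K,\Lambda(K,\rho)\}&\text{under Assumption~\ref{as:input}(a)},\\[2pt]
C\min\{K,\max\{\Lambda(K,\rho),1+\log K\}\}&\text{under Assumption~\ref{as:input}(b)}.
\end{array}
\]
Here $C$ is an absolute constant. It does not depend on $n$, $m$, $b$ or the orders.
\end{thm}

\subsubsection{Selection of $K$}
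Consider unit rewards and a large target ratio $R$. The guarantee for $\pi_0$ asks customers to wait for a fraction $1/R$ of the horizon. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the necessary and sufficient fraction for i.i.d.\ orders is $R^{-\Theta(R)}$.

In $\pi_1$, the number $K$ is only a tuning parameter, so it can also be used when no customer waits.

\begin{cor}\label{cor:nodelay}
There is an absolute constant $C'$ such that, under Assumptions~\ref{as:range} and~\ref{as:input}(a), the policy $\pi_1$ has ratio at most $C'\Lambda(K,\rho)$ on every instance with
\[
\phi(n/K)\le\frac{\phi(n)}{C'\Lambda(K,\rho)}.
\]
Under Assumption~\ref{as:input}(b), the same holds with $\max\{\Lambda,1+\log K\}$ in place of $\Lambda$.
\end{cor}

For example, fix $\alpha>0$ and $\rho$, and choose a constant $K$ with $K^\alpha\ge C'\Lambda(K,\rho)$. On every i.i.d.\ instance with $\phi(n/K)\le K^{-\alpha}\phi(n)$, immediate decisions attain a ratio depending only on $\alpha$ and $\rho$.

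\subsection{Poisson Arrival Process}
Suppose i.i.d.\ orders arrive according to an independent Poisson process on $[0,1]$, and the batches are $K$ intervals of equal length. The arrival times can then serve as stamps.

\begin{prop}\label{prop:poisson}
Under Assumption~\ref{as:range}, the resulting version of $\pi_2$ has ratio $O(\min\{K,\Lambda(K,\rho)\})$ for every arrival rate, and it does not need to know the rate.
\end{prop}

\subsection{Unrestricted Rewards}
A bound on the number of orders that can be served may replace the bound on the rewards.

\begin{prop}\label{prop:rank}
Suppose Assumption~\ref{as:input} holds, the rewards are arbitrary and nonnegative, and feasible sets are known to have at most $k$ orders. Some policy that delays only the first batch has ratio $O(\log(2Kk))$.
\end{prop}

For $K=n$ and $k=n$, this recovers the $O(\log n)$ bound of \citet{RS} for additive rewards.

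\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}
The notation $M$, $\beta$ and $v$ is local to this subsection. Fix integers $\beta\ge2$ and $k\ge K$, and a number $p\in(0,1/2]\cup\{1\}$. Put $M=1+\lfloor\log_\beta\rho\rfloor$. Then $M\ge\max\{1,\log\rho/\log\beta\}\ge\lambda/(1+\log\beta)$.

\paragraph{The instance.}
Level $\ell\in[M]$ has $k_\ell=k\beta^\ell$ \emph{slots} and $N_\ell=\lceil p^{-2k_\ell}\rceil$ \emph{groups}. A type at level $\ell$ consists of
\begin{itemize}
\item a group and a slot of level $\ell$;
\item a \emph{message}, which has one bit for each slot of each level $i<\ell$;
\item a \emph{signature} $(z_{\ell+1},\dots,z_M)\in\{0,1\}^{M-\ell}$.
\end{itemize}
Its reward is $\beta^{M-\ell}\in[1,\rho]$, so filling all slots of any level earns $v=k\beta^M$. A \emph{cell} is a triple of a level, a group and a message. An arriving order has any given cell and slot with probability $p/n$, and its signature is uniform. With the remaining probability it has zero reward and zero consumption. This defines a distribution when $n$ is large.

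Two orders at the same level are compatible if they have the same cell and different slots. An order at level $i$ is compatible with an order at level $\ell>i$ if its signature bit $z_\ell$ equals the bit for its slot in the other order's message. For each incompatible pair of types, including each type paired with itself, create a unit resource consumed by those types. The feasible sets are then exactly the pairwise compatible sets.

\paragraph{The offline value.}
First let the number of orders be Poisson with mean $n$, so that the counts of different types are independent. Process the levels in increasing order. At level $\ell$, take the message that matches the signatures of the orders already chosen, with zeros for unfilled slots. Among the cells with this message, choose one with the most occupied slots, and take one order from each occupied slot.

If $p=1$, each slot is occupied with probability $1-1/e$. If $p\le1/2$, each of the $N_\ell$ cells is full with probability $(1-e^{-p})^{k_\ell}\ge p^{2k_\ell}$, so some cell is full with probability at least $1-1/e$. In both cases the expected value is at least $(1-1/e)Mv$. By Lemma~\ref{lem:phi}, $\phi(j)\le(1+j/n)\phi(n)$, so the Poisson optimum is at most $2\phi(n)$. Hence $\phi(n)\ge Mv/4$.

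\paragraph{The online value.}
A level is \emph{opened} when the policy first accepts an order from it. This fixes the cell of that level. Call an accepted order \emph{late} if its level was opened before it arrived, and \emph{early} otherwise.

Condition on the history just before an arrival. To be accepted late, the order must belong to the fixed cell of an open level $\ell$. It must also match one prescribed signature bit for each open level greater than $\ell$. If there are $t$ such levels, this has probability $2^{-t}pk_\ell/n$ and contributes at most $2^{-t}pv/n$ in expected reward. Distinct open levels have distinct values of $t$. Summing over levels and arrivals, late orders earn at most $2pv$ in expectation.

The early orders of level $\ell$ are among the last $B$ arrivals at the moment the level is opened. They therefore lie in one cell and at most two batches. Their number is at most $2Y_\ell$, where $Y_\ell$ is the largest number of orders that any level-$\ell$ cell receives in any batch. Each of these counts is binomial with mean at most $k_\ell/K$. Jensen's inequality gives, for $\tau>0$,
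\[
\tau\,\E Y_\ell\le\log K+\log N_\ell+(\log2)\sum_{i<\ell}k_i+\frac{k_\ell}{K}(e^\tau-1).
\]
We have $\log K\le k_\ell/\beta$, $N_\ell\le p^{-3k_\ell}$ and $\sum_{i<\ell}k_i\le2k_\ell/\beta$. Taking $\tau=\log(1+K/\beta)$ and combining the bounds,
\begin{equation}\label{eq:LB}
\frac{\E R_n(\pi)}{\phi(n)}\le8\left(\frac pM+\frac{3\log(1/p)+4/\beta}{\log(1+K/\beta)}\right).
\end{equation}

\paragraph{Choice of parameters.}
If $\kappa\ge\lambda$, take $\beta=2$ and $p=\lambda/(2\kappa)$. Then $p/M\le1/\kappa$. Also $\log(1+K/2)\ge\kappa/3$, because $(1+K/2)^3\ge27K/8$. The right side of (\ref{eq:LB}) is at most $8(7+9\log(2\kappa/\lambda))/\kappa\le112/\Lambda$.

If $u=\lambda/\kappa>1$, take $p=1$ and $\beta=\lceil u\rceil^2$. Then $1+\log\beta\le3(1+\log u)$, so $M\ge\Lambda/3$. When $\beta\ge K$, we have $\beta\log(1+K/\beta)\ge K/2$. When $\beta<K$,
\[
\kappa\le(1+\log\beta)\big(1+\log(K/\beta)\big)\le4\sqrt\beta\,\log(1+K/\beta),
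\]
so $\beta\log(1+K/\beta)\ge\sqrt\beta\,\kappa/4\ge\Lambda/4$. In both cases the right side of (\ref{eq:LB}) is at most $8(3+16)/\min\{K,\Lambda\}$. This completes the proof.

\begin{remark}\label{rem:regret}
The integer $k$ is arbitrary. Hence, for any sufficiently large fixed $K$, the additive regret is unbounded over instances, even with unit rewards.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
If $\nu>1$, append $(\nu-1)n$ further i.i.d.\ orders, so that every stamp belongs to an order. We first analyze the run on this extended sequence. Condition on the unordered collection of all $\nu n$ orders and their tags, and let $\N$ be those with positive reward. The arrival order is uniformly random, so the stamps of the orders in $\N$ are independent and uniform on $[0,\nu]$. In particular, their intervals and their phases are mutually independent. Expectations are conditional in this way until the last step.

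Let $Q$ be the set of active orders, and put
\[
U=\N\setminus(W\cup G'\cup G)\supseteq Q,\qquad\omega=\E v(W).
\]
For $j\in G\cup U$, write $V_j(\cdot)=V(\cdot,G_{\succ j})$. For $P\subseteq G\cup U$, define the \emph{gain}
\begin{equation}\label{eq:gain}
\begin{aligned}
g_j(P)={}&\max\{V_j(P_{\prec j}),\ w_j+V_j(P_{\prec j}+j)\}\\
&-\max\{V_j(P_{\prec j}),\ V_j(P_{\prec j}+j)\},
\end{aligned}
\end{equation}
with $g_j(P)=0$ if both maxima are $-\infty$. Always $0\le g_j(P)\le w_j$. Given $W$, $G'$ and the phases, the gain depends only on the part of $P$ before $j$ and the part of $G$ after $j$.

Let $A$ be the final plan. Track the accepted weight plus the current value of $V$. This sum starts at $V(\emptyset,G)\ge0$. By (\ref{eq:DP}), processing a training order $j$ lowers it by exactly $\epsilon g_j(A)$. Processing an active order $j$ raises it by at least $g_j(A)$. The value therefore stays finite, so the plan is always contained in a feasible set. This proves feasibility, also when the run is cut short. It also gives
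\begin{equation}\label{eq:run}
w(A\cap Q)-\frac{c(A)}8\ \ge\ V(\emptyset,G)+\sum_{j\in Q}g_j(A)-\epsilon\sum_{j\in G}g_j(A).
\end{equation}

Given $W$, $G'$, $G$ and the phases, the orders of $U$ are active independently, each with probability at least $1/(8\nu D)$. Moreover, $g_j(A)$ is determined by which orders before $j$ are active. Hence
\begin{equation}\label{eq:forward}
\E\sum_{j\in Q}g_j(A)\ge\frac1{8\nu D}\,\E\sum_{j\in U}g_j(A).
\end{equation}
The next two lemmas control the other terms in (\ref{eq:run}). The first bounds overfitting by the certificate size. The second shows that the rehearsal remains valuable despite the penalty. Both are proved in the appendix, using Section~\ref{sec:LSO}.

\begin{lem}\label{lem:overfit}
$\displaystyle\theta\,\E\sum_{j\in G}g_j(A)\le\E\sum_{j\in U}g_j(A)+2\beta h\,\E c(A)+2\beta\omega$.
\end{lem}

\begin{lem}\label{lem:value}
$\displaystyle\E V(\emptyset,G)\ge\frac\epsilon4\,\E v(G\cup G')-35\,\omega$.
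\end{lem}

By (\ref{eq:params}), $\epsilon/\theta$ is at most both $1/(8\nu D)$ and $1/(16\beta h)$. Thus Lemma~\ref{lem:overfit} and (\ref{eq:forward}) imply
\[
\epsilon\,\E\sum_{j\in G}g_j(A)\le\E\sum_{j\in Q}g_j(A)+\frac18\E c(A)+\omega.
\]
Substituting in (\ref{eq:run}) cancels the penalty, and Lemma~\ref{lem:value} gives
\begin{equation}\label{eq:core}
\E w(A\cap Q)\ge\frac\epsilon4\,\E v(G\cup G')-36\,\E v(W).
\end{equation}

We now remove the conditioning and apply Lemma~\ref{lem:phi}. The number $J'$ of stamps in the second and third intervals is binomial with mean $n/4$. Hence $\E\min\{J',n\}\ge\E[J'-J'^2/(4n)]\ge n/8$. Rounding loses at most a factor of two, so $\E v(G\cup G')\ge\phi(n)/16$. The first interval contains at most $B/8$ stamps in expectation, so $\E v(W)\le\frac98\phi(B)$.

Finally, let $J$ be the number of stamps in $[0,1/2]$, which contains all the windows. The actual and extended runs accept the same orders unless $J>n$. The variable $J$ is binomial with mean $n/2$ and is independent of the sequence of orders. A Chernoff bound gives
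\[
\E[J\one\{J>n\}]=\frac n2\,\Pp\Big\{\mathrm{Bin}\Big(\nu n-1,\frac1{2\nu}\Big)\ge n\Big\}\le\frac n2\Big(\frac{\sqrt e}2\Big)^n\le1.
\]
The expected weight lost by stopping at order $n$ is thus at most $\E[\phi(J)\one\{J>n\}]\le\phi(n)/n\le\phi(B)$. Since $36\cdot\frac98+1\le42$, the theorem follows.

\subsection{Leave-Some-Out Analysis of the Offline Solution}\label{sec:LSO}
\citet{XGY} compare dual prices computed with and without a few orders. We make a corresponding comparison for the integer optimum, which needs no regularity. The first lemma says that winning sets are few. It is the step that removes the dependence on $n$.

\begin{lem}\label{lem:count}
Let $\Xi_i=\sum_He^{-h|H|}$, where the sum runs over all winning sets $H\subseteq\N_{\ge i}$. Then $\E\log\Xi_i\le\omega/(M2^i)$.
\end{lem}
\begin{proof}
Each order belongs to $W$ independently with probability $q=1/(8\nu K)$, and $e^{-h}=q/(eM)$. By Jensen's inequality, it suffices to show that the following quantity is at most one:
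\[
\E\big[\Xi_ie^{-v(W)/(M2^i)}\big]=\sum_{(W_0,H)}\Pp\{W=W_0\}\,q^{|H|}M^{-|H|}\,e^{-|H|-v(W_0)/(M2^i)}.
\]
The sum runs over pairs in which $H\subseteq\N_{\ge i}$ is winning for the reference sample $W_0$.

Put $Y=W_0\cup H$ and $k(Y)=|X^*(Y)_{\ge i}|$. Then $\Pp\{W=W_0\}q^{|H|}\le\Pp\{W=Y\}$. The set $X^*(Y)\setminus H$ is a feasible subset of $W_0$, so $k(Y)\le|H|+v(W_0)/2^i$. The pair $(Y,H)$ determines $W_0$, and $H\subseteq X^*(Y)_{\ge i}$. The sum is therefore at most
\[
\sum_Y\Pp\{W=Y\}\,e^{-k(Y)/M}\Big(1+\frac1M\Big)^{k(Y)}\le1.\qedhere
\]
\end{proof}

Now insert a feasible set into the reference sample one class at a time, heaviest first. A direct estimate allows a loss of $v(W)$ in every class. The second lemma shows that this loss is paid only once.

\begin{lem}\label{lem:loss}
For every feasible set $T$ disjoint from $W$,
\[
\sum_{i=0}^{M-1}w\big(T_i\setminus X^*(W\cup T_{\ge i})\big)\le v(W).
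\]
\end{lem}
\begin{proof}
Let $F_i=v(W\cup T_{\ge i})-w(T_{\ge i})$. Then $F_M=v(W)$, and $F_0\ge0$ because $T$ is feasible. With $Y=X^*(W\cup T_{\ge i})$, the set $Y\setminus T_i$ is a feasible subset of $W\cup T_{>i}$. Hence
\[
F_{i+1}\ge w(Y)-w(Y\cap T_i)-w(T_{>i})=F_i+w(T_i\setminus Y).
\]
Summing over $i$ proves the lemma.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined, up to absolute constants, the best competitive ratio that $K$ batches can guarantee for packing integer programs with i.i.d.\ orders. The answer involves only $K$ and the range of the rewards, and it is at most logarithmic in $K$ when that range is polynomial in $K$. Neither knowing the distribution nor delaying orders beyond the first batch improves its order. The underlying inequality also shows that, for a bounded reward range, delay is needed only when a small sample of the orders is already valuable.

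Two questions remain open. In the random permutation model, our bounds differ by a factor $O(\log\log K)$ when $\log\rho$ is much smaller than $\log K$. It is also unclear whether our guarantee can be attained with polynomially many calls to an offline solver.

\begin{thebibliography}{99}
\bibitem[Agrawal et~al.(2014)]{AWY} S.~Agrawal, Z.~Wang and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 62(4), 2014.
\bibitem[Babaioff et~al.(2007)]{BIK} M.~Babaioff, N.~Immorlica and R.~Kleinberg. Matroids, secretary problems, and online mechanisms. \emph{SODA}, 2007.
\bibitem[Barron and Cover(1991)]{BC} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4), 1991.
\bibitem[Bray(2019)]{Bray} R.~Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917, 2019.
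\bibitem[Clarkson and Shor(1989)]{CS} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.
\bibitem[Dynkin(1963)]{Dyn} E.~Dynkin. The optimum choice of the instant for stopping a Markov process. \emph{Soviet Mathematics Doklady}, 4, 1963.
\bibitem[Feng and Niazadeh(2021)]{FN} Y.~Feng and R.~Niazadeh. Batching and optimal multi-stage bipartite allocations. \emph{ITCS}, 2021.
\bibitem[G\"artner and Welzl(2001)]{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.
\bibitem[Kesselheim et~al.(2014)]{KRTV} T.~Kesselheim, K.~Radke, A.~T\"onnis and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. \emph{STOC}, 2014.
\bibitem[Lee and Singla(2017)]{LS} E.~Lee and S.~Singla. Maximum matching in the online batch-arrival model. \emph{IPCO}, 2017.
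\bibitem[Li and Ye(2022)]{LY} X.~Li and Y.~Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 70(5), 2022.
\bibitem[Molinaro and Ravi(2012)]{MR} M.~Molinaro and R.~Ravi. Geometry of online packing linear programs. arXiv:1204.5810, 2012.
\bibitem[Naori and Raz(2019)]{NR} D.~Naori and D.~Raz. Online multidimensional packing problems in the random-order model. arXiv:1907.00605, 2019.
\bibitem[Park and Pham(2024)]{PP} J.~Park and H.~T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Annals of Mathematics}, 199(3), 2024.
\bibitem[Rubinstein(2016)]{Rub} A.~Rubinstein. Beyond matroids: secretary problem and prophet inequality with general constraints. \emph{STOC}, 2016.
\bibitem[Rubinstein and Singla(2026)]{RS} A.~Rubinstein and S.~Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.
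\bibitem[van Handel(2018)]{vH} R.~van Handel. Chaining, interpolation and convexity II: the contraction principle. \emph{Annals of Probability}, 46(3), 2018.
\bibitem[Xie et~al.(2023)]{XMX} Y.~Xie, W.~Ma and L.~Xin. The benefits of delay to online decision-making. Working paper, 2023.
\bibitem[Xu et~al.(2024)]{XGY} H.~Xu, P.~W. Glynn and Y.~Ye. Online linear programming with batching. arXiv:2408.00310, 2024.
\bibitem[Zhang(2026)]{Zhang} H.~Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:overfit}}
Condition on $W$, $G'$ and all phases. This fixes the order $\prec$ and the set $\N'=G\cup U$. The remaining randomness is independent across the orders of $\N'$. Each belongs to $G$ with probability
\[
\sigma=\frac{1/8}{\nu-1/8-1/(8K)}\le\frac1{6\nu},
\]
and to $G\cup Q$ with probability at most $2\sigma$. Note that $\sigma e^\theta\le e/6<1/2$.

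Fix a tier $s$. Let $i_s=s\log_2\beta$ be its lightest class, and let $\bar w_s=\beta^{s+1}/2$, which bounds its weights. For a fixed set $P\subseteq\N'_{\ge i_s}$, define
\[
Z_s(P)=\one\{P\subseteq G\cup Q\}\,\exp\bigg(\sum_{j\in\N'\text{ in tier }s}\frac{g_j(P)}{\bar w_s}\Big(\theta\one\{j\in G\}-\frac12\Big)\bigg).
\]
We claim that the conditional expectation of $Z_s(P)$ is at most one. Write $Z_s(P)$ as a product with one factor per order, and reveal the intervals of the orders in the reverse of $\prec$. When an order $j$ of tier $s$ is reached, $u=g_j(P)/\bar w_s\in[0,1]$ is already known. If $j\notin P$, its factor has conditional mean
\[
e^{-u/2}\big(1+\sigma(e^{\theta u}-1)\big)\le e^{-u/2}(1+\sigma e^\theta u)\le1.
\]
If $j\in P$, in any tier, its factor has conditional mean at most $2\sigma e^\theta\le1$. All other factors equal one. This proves the claim.

A certificate $H$ of $P_i$ determines $P_i$, since $H_i=P_i$. Therefore
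\[
\sum_{P\subseteq\N'_{\ge i_s}}\ \prod_{i\ge i_s}\frac{e^{-hc_i(P_i)}}{\Xi_i}\le1,
\]
and these weights are fixed by the conditioning. Sum the claim against the weights. Inside the expectation, keep only the term $P=A_{\ge i_s}$, for which the indicator equals one. This gives
\[
\E\bigg[Z_s(A_{\ge i_s})\prod_{i\ge i_s}\frac{e^{-hc_i(A_i)}}{\Xi_i}\bigg]\le1.
\]
Remove the conditioning and apply Jensen's inequality and Lemma~\ref{lem:count}:
\[
\E\log Z_s(A_{\ge i_s})\le\sum_{i\ge i_s}\Big(h\,\E c_i(A_i)+\frac{\omega}{M2^i}\Big).
\]
For $j$ in tier $s$, we have $g_j(A_{\ge i_s})=g_j(A)$. Multiply by $\bar w_s$ and sum over the tiers. Since $\sum_{s:\,i_s\le i}\bar w_s\le\beta2^i$, we obtain
\[
\Big(\theta-\frac12\Big)\E\sum_{j\in G}g_j(A)-\frac12\,\E\sum_{j\in U}g_j(A)\le\beta h\,\E c(A)+\beta\omega.
\]
The lemma follows from $\theta-1/2\ge\theta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:value}}
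We construct a good plan for the rehearsal with hindsight, and then bound the benefit of that hindsight.

Give each $j\in G\cup G'$ an independent Bernoulli($\epsilon$) coin $\xi_j$. Let $P\subseteq G$ be any set with $V(P,\emptyset)$ finite, possibly depending on the coins. For $j\in G$, equations (\ref{eq:DP}) and (\ref{eq:gain}) give
\begin{align*}
V(P_{\prec j},G_{\succeq j})+(\xi_j-\epsilon)g_j(P)
&=\max\{V_j(P_{\prec j}),\ \xi_jw_j+V_j(P_{\prec j}+j)\}\\
&\ge\xi_jw_j\one\{j\in P\}+V_j(P_{\preceq j}).
\end{align*}
The values along $P$ are finite, so summing over $j$ yields
\begin{equation}\label{eq:hindsight}
V(\emptyset,G)\ge\sum_{j\in P}\xi_jw_j-\frac{c(P)}8-\sum_{j\in G}(\xi_j-\epsilon)g_j(P).
\end{equation}

\paragraph{The plan.}
Let $S=X^*(G\cup G')$, and put
\[
T=\{j\in S\cap G:\xi_j=1\},\qquad T'=\{j\in S\cap G':\xi_j=1\}.
\]
Given $W$ and $G\cup G'$, each order of $S$ independently belongs to $T$ with probability $\epsilon/2$ and to $T'$ with probability $\epsilon/2$. Thus
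\[
t:=\E w(T)=\E w(T')=\frac\epsilon2\,\E v(G\cup G').
\]
Define
\[
H^i=X^*(W\cup T'_{>i}\cup T_i)\setminus W,\qquad P_i=H^i\cap T_i,\qquad P=\bigcup_iP_i.
\]
The set $P\subseteq S$ is feasible. By (\ref{eq:consistent}), $H^i$ is winning, so it is a certificate of $P_i$. Hence
\begin{equation}\label{eq:penalty}
\E c(P)\le\E\sum_i2^i\big(|T_i|+|T'_{>i}|\big)\le\E[w(T)+w(T')]=2t.
\end{equation}
For each $i$, the sets $T'_{>i}\cup T_i$ and $T_{\ge i}$ have the same law given $W$ and $G\cup G'$. Lemma~\ref{lem:loss} therefore gives
\begin{equation}\label{eq:dropped}
\E w(T\setminus P)\le\omega.
\end{equation}

\paragraph{The benefit of hindsight.}
The coins of $G\setminus S$ do not affect $P$, so their terms in the last sum of (\ref{eq:hindsight}) have mean zero. Fix a class $i$ and let $I=(S\cap G)_i$. Condition on the stamps and on all coins outside $I$. This fixes $P'=P\setminus P_i$, because $P_{i'}$ depends only on $W$, $T'$ and $T_{i'}$. For $Y\subseteq I$, put
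\[
\Gamma(Y)=2^{-i}\sum_{j\in I}(\xi_j-\epsilon)\,g_j(P'\cup Y).
\]

Let $\widetilde P$ be obtained from $T_i$ by deleting each order independently with probability $1/65$. Reveal coins and deletions in the order $\prec$. The number $2^{-i}g_j(P'\cup\widetilde P)\in[0,1]$ is known before $\xi_j$ is revealed. Since $\E e^{u(\xi_j-\epsilon)}\le e^{\epsilon u^2}$ for $0\le u\le1$,
\[
\E\exp\big(\Gamma(\widetilde P)/8\big)\le\exp(\epsilon|I|/64).
\]
Given the coins, $\widetilde P=P_i$ with probability
\[
65^{-|T_i\setminus P_i|}(64/65)^{|P_i|}\ge\exp\big(-|T_i\setminus P_i|\log65-|T_i|/64\big).
\]
Keep only this outcome of the deletions and apply Jensen's inequality. Using $\E|T_i|=\epsilon|I|$ and $8\log65<34$, we get
\[
\E\Gamma(P_i)\le\tfrac14\E|T_i|+34\,\E|T_i\setminus P_i|.
\]
Remove the conditioning, multiply by $2^i$ and sum over the classes. By (\ref{eq:dropped}),
\begin{equation}\label{eq:anticipation}
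\E\sum_{j\in G}(\xi_j-\epsilon)g_j(P)\le\frac t4+34\,\omega.
\end{equation}

All coins in $P$ equal one. Substituting (\ref{eq:penalty})--(\ref{eq:anticipation}) into (\ref{eq:hindsight}) gives
\[
\E V(\emptyset,G)\ge(t-\omega)-\frac t4-\Big(\frac t4+34\,\omega\Big)=\frac t2-35\,\omega,
\]
as required. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:nodelay}}
Rewards are nonnegative, so Theorem~\ref{thm:main} gives
\[
\E R_n(\pi_2)=\frac{\phi(B)+\E R_n(\pi_1)}2\ge\frac{42\,\phi(B)+\E R_n(\pi_1)}{84}\ge\frac{\epsilon}{5376}\,\phi(n).
\]
Also $\E R_n(\pi_2)\ge\phi(n)/(2K)$ by Lemma~\ref{lem:phi}. If $\phi(B)\le\epsilon\phi(n)/5376$, then $\pi_1$ alone earns at least $\epsilon\phi(n)/128$. Both statements therefore follow from a bound on $1/\epsilon$. We use $M\le2\lambda$ and $\Lambda\ge1$.

Suppose $\kappa\ge\lambda$. Take $\beta=2$, so that $D=M$. For any $\nu\le\lceil\kappa/\lambda\rceil$, we have $\nu M\le4\kappa$ and $h\le\log(32eK\kappa)\le5\kappa$. Hence $1/\epsilon\le192\kappa/\theta$. Under Assumption~\ref{as:input}(a), the choice $\nu=\lceil\kappa/\lambda\rceil$ gives $1/\epsilon\le192\Lambda$. Under Assumption~\ref{as:input}(b), the choice $\nu=1$ gives $1/\epsilon\le192\kappa$.

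Suppose $u=\lambda/\kappa>1$. In both models, take $\nu=1$ and let $\beta$ be the smallest power of two greater than $\sqrt u$. Then $\log_2\beta\ge(1+\log u)/3$, so $D\le1+6\Lambda\le7\Lambda$. Also $h\le5\kappa(1+\log u)$, and thus
\[
\beta h\le10\,\Lambda\,\frac{(1+\log u)^2}{\sqrt u}\le40\Lambda.
\]
It follows that $1/\epsilon\le700\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:poisson}}
Extend the Poisson process to $[0,\nu]$ for the analysis. Given its unordered collection of orders, the arrival times are independent and uniform, so (\ref{eq:core}) holds. All windows lie in $[0,1/2]$, so the run is never cut short.

Let $\Phi$ be the expected offline optimum on $[0,1]$, and let $\Phi_1$ be that of the first batch. Restricting an optimal solution to a time interval shows that $\E v(G\cup G')\ge\Phi/8$ and $\Phi_1\ge\Phi/K$. Since $W$ lies in the first batch, $\E v(W)\le\Phi_1$. Thus $\pi_1$ earns at least $\epsilon\Phi/32-36\Phi_1$, and the proof of Theorem~\ref{thm:upper} applies. \qed

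\subsection{Proof of Proposition~\ref{prop:rank}}
It suffices to treat Assumption~\ref{as:input}(b) with $K\ge2$. Assign reward zero to orders that are infeasible on their own, and let $r^*$ be the largest remaining reward. The classical secretary rule, with ties broken at random, selects an order of largest reward with probability at least $1/e$ \citep{Dyn}. It therefore earns at least $r^*/e$.

Define a policy $\pi'$ as follows. Reject the first $\lceil n/2\rceil$ orders, and let $\hat r$ be their largest reward. If $\hat r=0$, reject everything. Otherwise, treat rewards outside $[\hat r/k,\hat r]$ as zero and rescale. Then run $\pi_1$ on the remaining $\lfloor n/2\rfloor\ge B$ orders, with $\rho=k$, $\nu=1$, $\beta=2$ and the same $K$. Here $1/\epsilon=O(\log(2Kk))$.

Let $R'$ be the optimum of the remaining orders with the truncated rewards, in the original units. Fix an order with reward $r^*$. It lies in the first part with probability at least $1/2$. Given this event, every other order lies in the second part with probability at least $1/2$, and truncation removes at most $r^*$ from any feasible set. Since $R'\ge0$, we get $\E R'\ge(R_n^*-3r^*)/4$. Applying Theorem~\ref{thm:main} conditionally on the first part,
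\[
\E R_n(\pi')\ge\frac{\epsilon}{256}(R_n^*-3r^*)-42\,\phi(B).
\]
Choosing uniformly among $\pi'$, $\pi_0$ and the secretary rule therefore gives ratio $O(1/\epsilon)$. \qed

\end{document}
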